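# Fingerprint Rank: Checking Bilinear Identities and Compressing under Linear Operations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A product of polynomials, a product of matrices and a cyclic convolution can each be checked from a few linear forms modulo a random prime. The number of forms needed for these three identities differs widely, and no general rule has been known to explain it.

We give such a rule for every integer bilinear map $B=(B_1,\dots,B_c)$. Define the *fingerprint rank* $\rho(B)$ as the least rank of $\sum_k w_kB_k$ over complex numbers $w_k$ that are linearly independent over $\mathbb Q$. Suppose that Alice holds $(x,u)$ and Bob holds $(y,v)$, with $\ell$-bit entries. For every fixed $B\neq0$ and every sufficiently small fixed error probability, we prove that the randomized communication complexity of testing $v=u+B(x,y)$ is
$$\rho(B)\log_2\ell+O(1).$$
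A one-way fingerprinting protocol attains this bound. In the same regime, the formula gives the optimal size of a fingerprint that is homomorphic under addition and any prescribed set of integer linear operations.

We also prove two results that are uniform in the dimension. First, any protocol of cost $C$ for this problem, even an interactive quantum one, yields a fingerprint with $O(C^2)$ linear forms for polynomially smaller entries. Second, for every permutation group $G$ and entries ranging up to at least $|G|^2$, we determine the size of homomorphic fingerprints up to logarithmic factors. For translations of an $n\times n$ array with entries up to $n^4$, it is $\tilde\Theta(n)$.

**Keywords:** fingerprinting; linear sketching; communication complexity; lower bounds

## 1. INTRODUCTION

Evaluating a polynomial at a random point, as in Karp–Rabin fingerprinting [11], reduces a polynomial product to a product of two numbers. Freivalds [4] reduces a product of $n\times n$ matrices to an inner product of length $n$. Andoni, Goldberger, McGregor and Porat [1] found an intermediate case. Their fingerprint of a length-$n$ file survives additions and cyclic shifts. It consists of $D(n)$ residues, where $D(n)$ counts the divisors of $n$, and they proved that this dependence is necessary up to logarithmic factors.

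They offered this result as a step towards a theory of homomorphic compression. Such a theory should answer two questions. What replaces $D(n)$ when rotations are replaced by arbitrary linear operations? And is the resulting number a limitation of fingerprints only, or of every method for checking the same computation?

**Bilinear Identities.** Let $B:\mathbb Z^a\times\mathbb Z^b\to\mathbb Z^c$ be a nonzero bilinear map, with $B(x,y)_k=x^TB_ky$. In the problem $\mathrm{Check}_B$, Alice holds $(x,u)$, Bob holds $(y,v)$, and they must decide whether
$$v=u+B(x,y).$$
The claimed value $v-u$ is split between the players, as it is whenever data arrives through additive updates. We write $R_\delta(B,\ell)$ for the worst-case public-coin communication complexity with error $\delta$, when all entries have absolute value at most $2^\ell$. The number of rounds is unrestricted.

**Homomorphic Compression.** Let $\mathcal S$ be a set of $n\times n$ integer matrices. An *$\mathcal S$-homomorphic fingerprint* of size $s$ and error $\delta$ is a random function $L:\mathbb Z^n\to\{0,1\}^s$ with three properties.

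1. *Separation:* $\Pr[L(x)=L(y)]\le\delta$ for distinct $x,y$ with entries of absolute value at most $2^\ell$.
2. *Linearity:* $L(x)$ and $L(y)$ determine $L(x+y)$.
3. *Homomorphism:* for each $A\in\mathcal S$, $L(x)$ determines $L(Ax)$.

Addition is over the integers, as in the construction of [1]. Shared randomness is free, and we do not bound running times.

The ring generated by $\mathcal S$ and the identity is a lattice of rank at most $n^2$. After fixing a basis of this lattice, its action $(x,A)\mapsto Ax$ is a bilinear map, which we call $B_{\mathcal S}$.

### 1.1 Our Results and Discussion

For a vector $w$ with coordinates in any abelian group, put $B_w=\sum_kw_kB_k$. Call $w\in\mathbb C^c$ *independent* if $w\cdot e\ne0$ for every nonzero $e\in\mathbb Z^c$. The **fingerprint rank** of $B$ is
$$\rho(B)=\min\{\operatorname{rank}B_w:\ w\in\mathbb C^c\text{ is independent}\}.$$
It equals $1$ for polynomial multiplication, where we can take $w_k=t^k$ with $t$ transcendental. It equals $n$ for $n\times n$ matrix multiplication, and also for the coordinatewise product in $\mathbb Z^n$. For cyclic convolution it equals $D(n)$, by Lemma 5. Logarithms below are to base 2.

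1. *An Exact Formula (Theorems 4 and 8, Corollary 9).* For every $B\neq 0$ there is $\delta_0>0$ such that, for each fixed $0<\delta\le\delta_0$,
$$R_\delta(B,\ell)=\rho(B)\log\ell+O(1)\qquad(\ell\to\infty).$$
The $O(1)$ term depends on $B$ and $\delta$. Likewise, for each $\mathcal S$ and each sufficiently small fixed error, the optimal $\mathcal S$-homomorphic fingerprint has size $\rho(B_{\mathcal S})\log\ell+O(1)$.

This answers both questions for fixed dimension and growing word length. In particular, $D(n)$ is the exact leading coefficient in the cost of checking a cyclic convolution by any protocol. The threshold $\delta_0$ has to depend on $B$: for the coordinatewise product, skipping a random coordinate saves $\log\ell$ bits and adds only $1/n$ to the error.

2. *Protocols Yield Linear Fingerprints (Theorem 10).* Let $a,b,c\le n$, and let the coefficients of $B$ be at most $m$ in absolute value. Suppose that $\mathrm{Check}_B$ for entries up to $(nm)^{17}$ has a protocol of cost $C$ and error $1/3$. Then $B(x,y)=z$ can be tested, for entries up to $m$, from $O(C^2)$ random linear forms of $O(\log nm)$ bits each. The constants are absolute.

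The protocol may be interactive and quantum, with shared entanglement. For quantum protocols the square is necessary, up to logarithmic factors. The statement fails for maps of degree three (Proposition 11).

3. *Permutation Groups (Lemma 5, Theorems 6 and 12).* Let $G$ permute $n$ coordinates. Choose one character from each Galois conjugacy class of irreducible characters occurring in $\mathbb C^n$, and let $W(G)$ be the sum of their degrees. Then $\rho(B_G)=W(G)$. There are $G$-homomorphic fingerprints of size $O(W(G)(\log^2n+\log(\ell/\delta)))$. If $2^\ell\ge|G|^2$, then size $(1-\delta)W(G)$ is necessary.

For homomorphic linear sketches, this settles the question in [1, Section 5] about two-dimensional translations. For an $n\times n$ array, $W(G)$ is the number of cyclic subgroups of $\mathbb Z_n^2$, namely
$$\sum_{d\mid n}d\prod_{p\mid d}(1+1/p)=\tilde\Theta(n).$$
Taking $\delta=1/(3n^2)$ lets us test all translations at once. For an $n\times(n+1)$ array the group is cyclic, and $W(G)$ drops to $D(n)D(n+1)=n^{o(1)}$.

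**Earlier Work.** The closest lower bound is due to Göös, Harms, Richter and Sofronova [6]. They proved that point–line incidence, which is the case $B(x,y)=xy$, has complexity $\Theta(\log\ell)$. This matches a protocol from [3] up to a constant factor. They also obtained $\Omega(k\log\ell)$ for integer inner products of length $3\le k\le\ell^{\varepsilon}$. Wang [20] studies integer matrix singularity. These results concern a single equation. For a system, the additional difficulty is that the equations can be combined in many ways before they are tested. Our first result also sharpens the point–line bound to $\log\ell+O(1)$.

General reductions to linear sketching are known for one-pass algorithms on very long turnstile streams [13], and for protocols with many players under modular updates [7]. Limits to such reductions appear in [9], and the two-player question for XOR functions is studied in [10]. Our second result covers a narrower class of problems, but it needs only two players and removes interaction altogether.

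Golan et al. [5] avoid the $D(n)$ bound by giving up linearity. Their sketches do not support addition, so they do not conflict with our bounds.

## 2. TECHNIQUES AND PRELIMINARIES

Write $\omega(t)=\exp(2\pi it)$. For a number, vector or matrix over $\mathbb R/\mathbb Z$, let $\|\cdot\|$ be the largest distance of an entry from $0$.

### 2.1 Our Techniques

An independent $w$ compresses the $c$ equations into one without losing any integer error. If $B_w$ has rank $\rho$, that equation involves only $\rho$ linear forms in $x$. Reducing it modulo a prime gives the upper bound.

For the converse, we study the probability $P(e)$ that a protocol accepts a random instance whose claimed value is wrong by $e$. A Fourier frequency $\theta$ of $P$ is itself a way to combine the equations. A short protocol can put noticeable weight only on frequencies for which $B_\theta$ is close to a matrix of low rank. This step is in the spirit of the trace-norm arguments of Razborov [16] and Sherstov [18]. We use it in two ways.

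For the exact formula, we show that each such frequency is close to a rational one. We discard the small primes in its denominator by making $e$ highly divisible. That device, and the split into major and minor arcs, were used for point–line incidence in [6]. The remaining denominator may contain several primes and prime powers. We lift all of them together to characteristic zero. It follows that every frequency of rank below $\rho$ overlooks some error on a fixed finite list. A single iterated difference of $P$ then cancels all these frequencies.

For the uniform result, we write the choice of a linear fingerprint as a linear program. Its dual defines a random walk on errors that cheap frequencies notice only slowly, while a correct protocol notices the first step. Markov's inequality for polynomials, used as in [15], converts this difference into a lower bound. We measure rank by dissociated sets, a standard tool in inverse Littlewood–Offord theory [19].

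### 2.2 Number Theory Preliminaries

We use three classical theorems.

- *Chebotarev:* the primes that split completely in a fixed number field have positive density.
- *Lang–Weil* [12]: an absolutely irreducible hypersurface of bounded degree in $\mathbb F_p^{k+1}$, with $k$ fixed, has $(1+o(1))p^k$ points.
- *Linnik* (see [8]): for $q\ge2$, the least prime congruent to $1$ modulo $q$ is $q^{O(1)}$.

The first lemma passes from $\mathbb C$ to finite fields, and the second goes back.

**Lemma 1 (Specialization).** *Fix a finitely generated ring $\mathcal R\subset\mathbb C$, an independent $w\in\mathcal R^c$, and $\delta>0$. For all large $\ell$ there is a random ring homomorphism $\phi:\mathcal R\to\mathbb F_p$, with a random prime $p=O(\ell)$, such that $\Pr[\phi(w\cdot e)=0]\le\delta$ for every integer vector $e$ with $0<\|e\|_\infty\le2^{3\ell}$.*

*Proof.* Write the fraction field of $\mathcal R$ as $\mathbb Q(t)(\alpha)$, where $t=(t_1,\dots,t_k)$ is a transcendence basis and $\alpha$ has a monic minimal polynomial $F\in\mathbb Z[t][X]$. Choose a nonzero $h\in\mathbb Z[t]$ such that $\mathcal R\subset\mathbb Z[t,\alpha,1/h]$ and every $hw_i$ lies in $\mathbb Z[t,\alpha]$. Each zero $(\bar t,\bar\alpha)$ of $F$ over $\mathbb F_p$ with $h(\bar t)\ne0$ defines a homomorphism $\phi$.

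The polynomial $F$ has an absolutely irreducible factor over some number field. For all but finitely many primes $p$ that split completely there, this factor reduces to an absolutely irreducible polynomial over $\mathbb F_p$. For those primes, Lang–Weil gives $\Omega(p^k)$ zeros with $h(\bar t)\neq0$. Choose such a prime uniformly in $[K\ell,2K\ell]$, where $K$ is a large constant, and then choose such a zero uniformly.

Let $N_e\in\mathbb Z[t]$ be the norm of $hw\cdot e$ down to $\mathbb Q(t)$. It is nonzero, has bounded degree, and has coefficients of size $2^{O(\ell)}$. It is a multiple of $hw\cdot e$ in $\mathbb Z[t,\alpha]$, so $\phi(w\cdot e)=0$ implies $N_e(\bar t)=0$.

A fixed nonzero coefficient of $N_e$ is divisible by $O(\ell/\log\ell)$ of the $\Omega(K\ell/\log\ell)$ available primes. For any other prime, $N_e$ vanishes at $O(p^{k-1})$ points $\bar t$, each lying under boundedly many zeros of $F$. The failure probability is therefore $O(1/K)+O(1/p)$. □

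Call $B$ *spanning* if its values generate $\mathbb Z^c$. In that case each unit vector is an integer combination of values of $B$ on pairs of unit vectors. Hence there is a linear map $\Psi$ with integer coefficients such that
$$\Psi(B_w)=w\tag{1}$$
for all $w$ over any abelian group.

**Lemma 2 (Lifting).** *Let $B$ be spanning and $\rho=\rho(B)$. There are a finite set $E\subset\mathbb Z^c\setminus\{0\}$ and a number $T_0$ with the following property. Let $\tau\in(\mathbb Q/\mathbb Z)^c$, and let $H$ be the group generated by the rows of $B_\tau$. If $|H|$ has fewer than $\rho$ prime factors, counted with multiplicity, and all of them exceed $T_0$, then $\tau\cdot e=0$ for some $e\in E$.*

*Proof.* Suppose not. Then for every $k$ there is $\tau_k$ such that:

- the order $q_k$ of its row group has fewer than $\rho$ prime factors, all larger than $k$;
- $\tau_k\cdot e\ne0$ whenever $0<\|e\|_\infty\le k$.

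By (1), $q_k\tau_k=0$. We may therefore regard $\tau_k$ as a vector over the ring $\mathbb Z/q_k$. Both this ring and the row module have length less than $\rho$.

Take an ultraproduct along a nonprincipal ultrafilter. We obtain a ring $\mathcal R$ of cardinality at most the continuum, and a vector $w\in\mathcal R^c$. By Łoś's theorem, $\mathcal R$ contains $\mathbb Q$, and $w\cdot e\ne0$ for every nonzero integer vector $e$. Moreover, $\mathcal R$ and the row module $H\subset\mathcal R^b$ of $B_w$ have length less than $\rho$. This last property is first-order: there are no $\rho$ elements each lying outside the span of its predecessors.

Thus $\mathcal R$ is a finite product of local Artinian rings $\mathcal R_j$, and $H=\bigoplus_j H_j$ accordingly. By Cohen's structure theorem, $\mathcal R_j$ contains a copy $K_j$ of its residue field. Consequently
$$\sum_j\dim_{K_j}H_j=\operatorname{length}H<\rho.$$
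Each $K_j$ has characteristic zero and cardinality at most the continuum, so it embeds in $\mathbb C$. The additive group of $\mathcal R$ then embeds in the finite-dimensional complex space
$$V=\bigoplus_j\mathcal R_j\otimes_{K_j}\mathbb C.$$
Inside $V^b$, the rows of $B_w$ span a complex space of dimension less than $\rho$.

Choose a linear functional $\lambda:V\to\mathbb C$ that is nonzero on each of the countably many vectors $w\cdot e$ with $e\ne0$. Then $\lambda(w)$ is independent. The rows of $B_{\lambda(w)}$ are the images of the rows of $B_w$, so its rank is less than $\rho$. This contradicts the definition of $\rho$. □

The last lemma, based on Lagrange resolvents, supplies small primes for arbitrary permutation groups.

**Lemma 3 (Character Fields).** *Let $G$ permute $n\ge2$ points, and let $\chi$ be an irreducible constituent of $\mathbb C^n$. Then $\mathbb Q(\chi)\subset\mathbb Q(\omega(1/f))$ for some $f\le(2n^4)^{\log n}$.*

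*Proof.* The group $\mathcal G=\operatorname{Gal}(\mathbb Q(\chi)/\mathbb Q)$ is abelian. Let $m$ be its order. All conjugates of $\chi$ occur in $\mathbb C^n$, so $m\chi(1)\le n$. Call a character $\psi$ of $\mathcal G$ *active* if, for some $g\in G$,
$$\gamma=\sum_{\sigma\in\mathcal G}\overline{\psi(\sigma)}\,\sigma(\chi(g))\ne0.$$
By Fourier inversion, an element in the kernel of every active character fixes $\chi$, and so is trivial. Hence some set of at most $\log m$ active characters generates the dual of $\mathcal G$. View them as Dirichlet characters, and let $f$ be the least common multiple of their conductors. It suffices to bound each conductor $f_\psi$ by $2n^4$.

The order of $\psi$ divides $m$. Therefore the primes dividing $m$ contribute at most $2m^2$ to $f_\psi$, and every other prime occurs at most once.

Let $p\mid f_\psi$ with $p\nmid m$, and work in $\mathbb Q(\chi,\omega(1/m))$. The inertia group at $p$ fixes $\omega(1/m)$ and contains an element $\sigma$ with $\psi(\sigma)\ne1$. Modulo every prime above $p$ we have $\psi(\sigma)\gamma=\sigma\gamma\equiv\gamma$. Since $1-\psi(\sigma)$ divides $m$, the number $\gamma$ lies in every such prime.

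An automorphism fixing $\omega(1/m)$ multiplies $\gamma$ by a root of unity, so $\gamma\bar\gamma\in\mathbb Z[\omega(1/m)]$. The prime $p$ is unramified in this ring, and hence divides $\gamma\bar\gamma$. All conjugates of the nonzero algebraic integer $\gamma\bar\gamma$ have modulus at most $(m\chi(1))^2\le n^2$. The product of these primes $p$ is therefore at most $n^2$. □

## 3. UPPER BOUNDS

### 3.1 The Basic Fingerprint

**Theorem 4 (General Fingerprint).** *Fix $B\neq0$, $\mathcal S$ and $\delta>0$.*

1. *$\mathrm{Check}_B$ has a one-way protocol with error $\delta$ and cost $\rho(B)\log\ell+O(1)$.*
2. *There is an $\mathcal S$-homomorphic fingerprint with error $\delta$ and size $\rho(B_{\mathcal S})\log\ell+O(1)$.*

*Proof.* For the first part, choose an independent $w$ attaining $\rho=\rho(B)$. Factor $B_w=U^TV$, where $U$ and $V$ have $\rho$ rows. Apply Lemma 1, with error $\delta/2$, to the ring generated by the entries of $w$, $U$ and $V$. Over $\mathbb F_p$ we have
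$$\phi(w)\cdot B(x,y)=(\phi(U)x)\cdot(\phi(V)y).$$
Alice sends $\phi(U)x$, which takes $\rho\log\ell+O(1)$ bits. She also sends an $O(\log(1/\delta))$-bit hash of $\phi(w)\cdot u$. Bob compares it with the hash of $\phi(w)\cdot(v-B(x,y))$. For large $\ell$, the entries of $v-u-B(x,y)$ are at most $2^{3\ell}$ in absolute value, so Lemma 1 bounds the error.

For the second part, let $w$ attain $\rho=\rho(B_{\mathcal S})$. As $A$ ranges over the ring of operations, the row vectors $w^TA$ span a space of dimension $\rho$. This space is closed under right multiplication by the ring. Let the rows of $U$ be a basis of it, beginning with $w^T$. For each $A$ in the fixed basis of the ring, there is a complex matrix $A'$ with $UA=A'U$.

Apply Lemma 1 to the ring generated by the entries of $U$ and of these matrices $A'$, and set $L(x)=\phi(U)x$. This map is additive and satisfies $L(Ax)=\phi(A')L(x)$. Its first coordinate gives separation. □

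### 3.2 Permutation Groups

Let $\chi_1,\chi_2,\dots$ represent the Galois classes occurring in $\mathbb C^n$, so that $W(G)=\sum_i\chi_i(1)$. Write
$$\varepsilon_\chi=\frac{\chi(1)}{|G|}\sum_{g\in G}\chi(g^{-1})g.$$
Let $\varepsilon_i\in\mathbb Q[G]$ be the sum of $\varepsilon_\chi$ over the conjugates of $\chi_i$. These elements act on $\mathbb C^n$ as orthogonal projections. A nonzero rational vector $x$ has $\varepsilon_\chi x\ne0$ for some $\chi$. Applying a Galois automorphism shows that
$$\varepsilon_{\chi_i}x\ne0\quad\text{for some }i.\tag{2}$$

**Lemma 5.** *$\rho(B_G)=W(G)$.*

*Proof.* The matrix $U$ from the second part of Theorem 4 maps $\mathbb C^n$ onto a representation of dimension $\rho(B_G)$, and is injective on $\mathbb Q^n$. Each $\varepsilon_i\mathbb Q^n$ is nonzero, so this representation has a constituent in every class. Thus $\rho(B_G)\ge W(G)$.

Conversely, let $S_i$ afford $\chi_i$, and consider the $G$-linear maps $h:\mathbb C^n\to\bigoplus_i S_i$. By (2), those that kill a given nonzero rational vector form a proper subspace. Some $h$ avoids all of these countably many subspaces. Composing $h$ with a generic linear functional gives an independent $w$. The translates of $w$ factor through $h$, so they span a space of dimension at most $W(G)$. □

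For cyclic shifts all characters have degree one, and two are conjugate exactly when they have the same order. This gives $W(G)=D(n)$. The next theorem extends the sketch of [1] to all groups, with absolute constants.

**Theorem 6 (Group Fingerprint).** *For every group $G$ permuting $n\ge2$ coordinates, every $\ell\ge1$ and every $0<\delta<1$, there is a $G$-homomorphic fingerprint with error $\delta$ and size $O(W(G)(\log^2n+\log(\ell/\delta)))$.*

*Proof.* We build one component for each $\chi=\chi_i$. Take $f$ from Lemma 3. For each prime $q$ with $2n/\delta<q\le(2n\ell/\delta)^K$, where $K$ is a large absolute constant, take the least prime $p\equiv1\pmod{fq}$. By Linnik's theorem,
$$\log p=O(\log^2n+\log(\ell/\delta)).$$
Each $p$ arises from at most $\log p$ values of $q$. For large $K$, we thus obtain at least $(2n\ell/\delta)^{K/2}$ distinct primes. Choose one of them uniformly.

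This prime exceeds $n$, so it does not divide $|G|$. It also splits completely in $\mathbb Q(\chi)$. Modulo a prime $\mathfrak p$ above $p$, the idempotent $\varepsilon_\chi$ therefore cuts out a factor of $\mathbb F_p[G]$ isomorphic to $M_{\chi(1)}(\mathbb F_p)$. Let $S=\mathbb F_p^{\chi(1)}$ be its simple module. The component is $h(x\bmod p)$, for a uniformly random $G$-linear map $h:\mathbb F_p^n\to S$. Linearity, homomorphism and the size bound follow.

For separation, let $x\ne0$ be the difference of two files, and choose $\chi$ by (2). A nonzero coordinate of $|G|\varepsilon_\chi x$ is an algebraic integer in a field of degree at most $n$. Its conjugates have modulus at most $|G|\sqrt n\,2^{\ell+1}$. Its norm thus has $O(n^2\log n+n\ell)$ prime factors, and $p$ is one of them with probability at most $\delta/2$.

Otherwise $\varepsilon_\chi x\not\equiv0\pmod{\mathfrak p}$. By semisimplicity, some $h$ does not kill $x$. A random $h$ then kills it with probability at most $1/p\le\delta/2$. □

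## 4. LOWER BOUNDS

### 4.1 The Spectrum of a Protocol

Fix positive integers $X,Y,N$ within the entry bound of the protocol, and a real $\eta>0$. Draw the following independently:

- $x$ uniformly from $\{0,\dots,X-1\}^a$;
- each coordinate of $y$ from $\mathrm{Bin}(Y,1/2)$;
- $u$ uniformly from $\{0,\dots,N-1\}^c$.

For $e\in\mathbb Z^c$, let $P(e)$ be the probability that the protocol accepts when
$$v=(u+B(x,y)+e)\bmod N.$$
The reduction modulo $N$ changes $v$ with probability at most
$$c\max_{x,y}\|B(x,y)+e\|_\infty/N.\tag{3}$$
Outside this event, the correct answer is yes exactly when $e=0$.

Expand $P(e)=\sum_{\theta\in\Theta}\hat P(\theta)\,\omega(\theta\cdot e)$, where $\Theta=(N^{-1}\mathbb Z/\mathbb Z)^c$. Define
$$\kappa(\theta)=\max_{\xi}\Pr_x\big[\|x^TB_\theta-\xi\|\le\eta\big],\qquad\sigma(\theta)=\big(\kappa(\theta)+\exp(-2Y\eta^2)\big)^{1/2}.$$

**Lemma 7 (Spectral Decay).** *For a protocol of cost $C\ge1$,*
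$$\sum_{\theta\in\Theta}|\hat P(\theta)|/\sigma(\theta)\le\Gamma.$$
*Here $\Gamma=2^{(C+1)/2}$ for a classical protocol, and $\Gamma=2^{O(C)}$ for a quantum protocol with shared entanglement.*

*Proof.* Give $(x,u)$ and $(y,v)$ the product measures in which $u$ and $v$ are uniform. We first claim that the acceptance probability is an average of functions
$$\sum_jf_j(x,u)\,g_j(y,v)\qquad\text{with}\qquad\sum_j\|f_j\|_2\|g_j\|_2\le\Gamma.$$
A deterministic protocol accepts on at most $2^{C+1}$ disjoint rectangles. By Cauchy–Schwarz, the square roots of their measures sum to at most $2^{(C+1)/2}$. For a quantum protocol, the acceptance probability is an inner product of a vector depending on Alice's input and a vector depending on Bob's, both of norm $2^{O(C)}$ [14]. Cauchy–Schwarz again gives the claim.

It remains to treat one product $fg$. Expand $f=\sum_\theta f_\theta(x)\omega(\theta\cdot u)$, and expand $g$ in the same way. The contribution to $\hat P(\theta)$ is
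$$\mathbb E_{x,y}\,f_{-\theta}(x)\,g_\theta(y)\,\omega(x^TB_\theta y).$$
Let $\mathcal K$ be the operator with kernel $\omega(x^TB_\theta y)$. The kernel of $\mathcal K\mathcal K^*$ at $(x,x')$ has modulus
$$\prod_j\big|\cos\big(\pi((x-x')^TB_\theta)_j\big)\big|^Y\le\exp\big(-2Y\|(x-x')^TB_\theta\|^2\big).$$
For each $x$, the average of this quantity over $x'$ is at most $\sigma(\theta)^2$. By Schur's test, $\mathcal K$ has operator norm at most $\sigma(\theta)$. The contribution is therefore at most $\sigma(\theta)\|f_{-\theta}\|_2\|g_\theta\|_2$ in absolute value. Divide by $\sigma(\theta)$ and sum over $\theta$. Cauchy–Schwarz and Parseval bound the sum by $\|f\|_2\|g\|_2$. □

### 4.2 The Exact Lower Bound

**Theorem 8.** *For every $B\ne0$ there is $\delta_0>0$ such that*
$$R_{\delta_0}(B,\ell)\ge\rho(B)\log\ell-O(1).$$

*Proof.* Constants in this proof depend on $B$, and $\ell$ is large.

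We may assume that $B$ is spanning. Otherwise, restrict $u$ and $v$ to the lattice generated by its values, and choose a basis of that lattice. This changes $\ell$ by $O(1)$. It does not decrease $\rho$, because an injective homomorphism from a sublattice to $\mathbb C$ extends injectively to $\mathbb Z^c$.

Take $E$ and $T_0$ from Lemma 2, and fix $0<\delta_0<2^{-|E|}$. After changing signs, we may assume that the first nonzero coordinate of each $e\in E$ is positive. Then no nonempty subset of $E$ sums to zero. Set
$$N=2^\ell,\quad Y=\lceil2^{\ell/2}\rceil,\quad\eta=2^{-\ell/8},\quad X=\ell^{\rho+1},\quad T=\frac{\ell}{32\rho}.$$
Let $J$ be the product, over primes $p\le T$, of the largest power of $p$ that is at most $T^\rho$. There are at most $2T/\log T$ such primes, so
$$J\le2^{2\rho T}=2^{\ell/16}.$$
Call $\theta$ *major* if $\kappa(\theta)>2^aT^{-\rho}$, and *minor* otherwise. Every minor frequency has $\sigma(\theta)=O(\ell^{-\rho/2})$.

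**Major frequencies are nearly rational.** Let $\theta$ be major, let $\xi$ attain $\kappa(\theta)$, and let $\beta_1,\dots,\beta_a$ be the rows of $B_\theta$. Since $\kappa(\theta)>1/X$, for each $i$ the event $\|x^TB_\theta-\xi\|\le\eta$ contains two points that differ only in coordinate $i$. Hence $\|d_i\beta_i\|\le2\eta$ for some integer $1\le d_i<X$.

There is consequently a matrix $M$ over $\mathbb Q/\mathbb Z$, with row $i$ annihilated by $d_i$, such that $\|B_\theta-M\|\le2\eta$. Its entries have common denominator $d=\prod_id_i=\ell^{O(1)}$.

Put $\tau=\Psi(M)$. By (1), $\|\theta-\tau\|=O(\eta)$. The matrix $B_\tau-M$ has denominator $d$ and norm $O(\eta)<1/d$, so $M=B_\tau$.

**Their row groups are small.** Let $H$ be the group generated by the rows of $M$. Any two points $x,x'$ in the event above satisfy
$$\|(x-x')^TM\|\le2\eta+2aX\eta<1/d.$$
Thus $x^TM$ is constant on the event.

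If each $x_i$ were uniform modulo $d_i$, then $x^TM$ would be uniform on $H$. In fact each residue of $x_i$ has probability at most $2/d_i$. It follows that $\kappa(\theta)\le2^a/|H|$, and so $|H|<T^\rho$.

**Each overlooks an error on the list.** Multiplication by $J$ kills the $p$-part of $H$ for every $p\le T$. The row group of $B_{J\tau}$ therefore has order less than $T^\rho$, with all prime factors larger than $T$. There are fewer than $\rho$ such factors, and $T\ge T_0$. Lemma 2 gives $e\in E$ with $J\tau\cdot e=0$. For this $e$,
$$\|\theta\cdot Je\|=O(J\eta)=O(2^{-\ell/16}).\tag{4}$$

**An iterated difference.** Consider
$$\Delta=\sum_{S\subseteq E}(-1)^{|S|}P\Big(J\sum_{e\in S}e\Big)=\sum_{\theta}\hat P(\theta)\prod_{e\in E}\big(1-\omega(\theta\cdot Je)\big).$$
For all the offsets that appear here, the probability (3) is $o(1)$. By correctness, $P(0)\ge1-\delta_0-o(1)$, and every other value of $P$ in the sum is at most $\delta_0+o(1)$. Hence
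$$\Delta\ge1-2^{|E|}\delta_0-o(1)=\Omega(1).$$
On the Fourier side, Lemma 7 bounds the contribution of the minor frequencies by $O(\Gamma\ell^{-\rho/2})$. Together with (4), it bounds that of the major frequencies by $O(\Gamma2^{-\ell/16})$. We conclude that $2^{(C+1)/2}=\Gamma=\Omega(\ell^{\rho/2})$. □

When $c=1$, we can take $E=\{1\}$ in Lemma 2 after increasing $T_0$. For a single equation, the formula thus holds for every fixed error in $(0,1/2)$.

We now return to homomorphic fingerprints. For each outcome of $L$, linearity implies that $L(x)=L(y)$ if and only if $L(x-y)=L(0)$. The fibers of $L$ are therefore the cosets of a subgroup $\ker L$ of index at most $2^s$. This subgroup is invariant under $\mathcal S$, and hence under the ring that $\mathcal S$ generates.

**Corollary 9.** *For every $\mathcal S$ there is $\delta_1>0$ such that every $\mathcal S$-homomorphic fingerprint with error $\delta_1$ has size at least $\rho(B_{\mathcal S})\log\ell-O(1)$.*

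*Proof.* Take $\delta_0$ from Theorem 8 for $B_{\mathcal S}$, and let $\delta_1=\delta_0/2$. We check $v=u+Ax$ on entries up to $2^{\lfloor\ell/3\rfloor}$. Alice sends $L(x)$ and a constant-length hash of $L(u)$ with collision probability at most $\delta_0/2$. Bob computes $L(v-Ax)$ and compares the hashes. For large $\ell$, the entries of $v-Ax$ are at most $2^\ell$ in absolute value. This protocol has error $\delta_0$ and cost $s+O(1)$, so Theorem 8 applies. □

### 4.3 From Protocols to Linear Fingerprints

The constants in Theorem 8 depend on $B$. Those in the next theorem do not.

**Theorem 10.** *Let $n,m\ge2$ and $a,b,c\le n$, and let the coefficients of $B$ have absolute value at most $m$. Suppose that $\mathrm{Check}_B$, for entries up to $(nm)^{17}$, has a protocol of cost $C\ge1$ and error $1/3$. The protocol may be classical, or quantum with shared entanglement.*

*Then there are random integer matrices $U_1,U_2,U_3$, with $O(C^2)$ rows in total and entries at most $(nm)^{17}$ in absolute value, and a decoder that reads only $U_1x$, $U_2y$, $U_3z$ and the shared randomness. For all $x,y,z$ with entries at most $m$ in absolute value:*

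1. *if $B(x,y)=z$, the decoder always accepts;*
2. *otherwise it rejects with probability at least $2/3$.*

*Proof.* Reduce the error to $1/20$ by constantly many repetitions. Put $s=nm\ge4$, and take
$$X=2,\qquad\eta=s^{-5},\qquad Y=s^{11},\qquad N=s^{17}.$$
Let $\mathcal E$ be the set of nonzero $e\in\mathbb Z^c$ with $\|e\|_\infty\le s^4$. It contains every nonzero value of $B(x,y)-z$ allowed in the conclusion. For $e\in\mathcal E\cup\{0\}$, the probability (3) is at most $s^{-3}$. Thus
$$P(0)\ge0.9,\qquad P(e)\le0.1\quad(e\in\mathcal E).\tag{5}$$

**The test attached to a frequency.** Call a set of rows of $B_\theta$ *dissociated* if every nontrivial combination of them with coefficients in $\{0,\pm1\}$ has norm greater than $2\eta$. Let $I$ index a largest dissociated set, and put $r(\theta)=|I|$.

Once the coordinates of $x\in\{0,1\}^a$ outside $I$ are fixed, at most one choice of the others puts $x^TB_\theta$ within $\eta$ of a given point. Therefore
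$$\sigma(\theta)^2\le2^{-r(\theta)}+\exp(-2s)\le2^{1-r(\theta)}.\tag{6}$$

By maximality, each row $\beta_i$ is within $2\eta$ of $\sum_{j\in I}S_{ji}\beta_j$, for a matrix $S$ with entries in $\{0,\pm1\}$. For $x,y$ with entries at most $m$, this gives
$$\Big\|\theta\cdot B(x,y)-\sum_{j\in I}(Sx)_j(\beta_j\cdot y)\Big\|\le2\eta s^2=2s^{-3}.$$
The *test of $\theta$* accepts if $\sum_{j\in I}(Sx)_j(\beta_j\cdot y)$ is within $2s^{-3}$ of $\theta\cdot z$. It reads $2r(\theta)+1$ integer linear forms, namely $Sx$, the numbers $(N\beta_j)\cdot y$, and $(N\theta)\cdot z$. Here we represent entries of $\beta_j$ and $\theta$ in $[0,1)$. The test accepts every true identity. It rejects the error $e=B(x,y)-z$ whenever $\|\theta\cdot e\|>4s^{-3}$.

**A linear program.** Let $\Phi$ be the minimum of $\sum_\theta\mu(\theta)(r(\theta)+1)$ over $\mu\ge0$, subject to
$$\sum_\theta\mu(\theta)\big(1-\cos(2\pi\theta\cdot e)\big)\ge1\qquad(e\in\mathcal E).$$
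The uniform distribution on $\Theta$ is feasible, so $\Phi\le n+1\le s$.

Fix an optimal $\mu$ and an error $e\in\mathcal E$. The frequencies with $\|\theta\cdot e\|\le4s^{-3}$ contribute at most $s\cdot2\pi^2(4s^{-3})^2<1/2$ to the constraint. The tests that reject $e$ thus have total weight at least $1/4$.

Select each $\theta$ independently with probability $\min\{1,12\mu(\theta)\}$, and accept if all selected tests accept. The error $e$ is missed with probability at most $\exp(-3)$. With probability at least $4/5$, the selected frequencies satisfy $\sum(r(\theta)+1)\le60\Phi$. If they do not, discard them and accept. The result is a fingerprint with at most $120\Phi$ forms and one-sided error below $1/3$. It remains to prove that $\Phi=O(C^2)$, and we may assume $\Phi\ge6$.

**The dual random walk.** By duality, there are weights $\nu(e)\ge0$ on $\mathcal E$, of total $\Phi$, such that
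$$\lambda(\theta):=\sum_e\nu(e)\big(1-\cos(2\pi\theta\cdot e)\big)\le r(\theta)+1\qquad(\theta\in\Theta).$$
We may take $\nu(e)=\nu(-e)$. For $t\ge0$, let $Z_t=\sum_e k_e\,e$, where the $k_e$ are independent Poisson variables with means $t\nu(e)$. Then
$$Q(t):=\mathbb E\,P(Z_t)=\sum_\theta\hat P(\theta)\exp(-t\lambda(\theta))$$
lies in $[0,1]$ for all $t\ge0$. At time $1/\Phi$, the walk has made exactly one step with probability $\exp(-1)$. By (5),
$$Q(0)\ge0.9,\qquad Q(1/\Phi)\le1-0.9\exp(-1)<0.67.$$

The formula for $Q$ defines an entire function. For complex $t$ with $|t|\le1/3$, we have $|\exp(-t\lambda(\theta))|\le2^{(r(\theta)+1)/2}$. Lemma 7 and (6) then give $|Q(t)|\le2\Gamma$ on this disc.

Let $\tilde Q$ be the Taylor polynomial of $Q$ of degree $d=\lceil\log\Gamma\rceil+8=O(C)$. By Cauchy's estimates,
$$|Q-\tilde Q|\le2\Gamma\cdot2^{-d}\le1/128\qquad\text{on }[0,1/6].$$
Markov's inequality bounds the derivative of a degree-$d$ polynomial on an interval by $2d^2$ times its maximum modulus, divided by the length of the interval. So $|\tilde Q'|\le13d^2$ on $[0,1/6]$. It follows that
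$$0.2<\tilde Q(0)-\tilde Q(1/\Phi)\le13d^2/\Phi,$$
and $\Phi\le65d^2=O(C^2)$. □

**Proposition 11.** *For quantum protocols, the bound $C^2$ in Theorem 10 is optimal up to logarithmic factors. Moreover, there is a cubic map with $n^2$ outputs whose checking problem, for entries of size $n^{O(1)}$, has a two-message protocol of cost $O(\log n)$, while every linear fingerprint for it needs $\Omega(n)$ bits.*

*Proof.* A linear fingerprint gives a one-way protocol from Alice to Bob. For the coordinatewise product, take $y$ to be the $j$th unit vector and $u=v=0$. The answer then reveals whether $x_j=0$, so the indexing lower bound gives $\Omega(n)$ bits. Distributed Grover search checks all coordinates with $O(\sqrt n\log nm)$ qubits [2].

For the second claim, give Bob an additional integer $t$, and let
$$F(x,y,t)_{ij}=\gamma_{ij}x_iy_j,\qquad\gamma_{jj}=1,\qquad\gamma_{ij}=t-j\ \ (i\ne j).$$
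If $t=j$ and $y$ is the $j$th unit vector, then $F=0$ exactly when $x_j=0$. This again gives $\Omega(n)$ bits.

In the two-message protocol, Bob first sends $t$. The players work modulo a prime $p=n^{O(1)}$ larger than all $|\gamma_{ij}|$ and all possible errors. They set $w_{ij}=\alpha_i\alpha'_j/\gamma_{ij}$ for $j\ne t$, with $\alpha,\alpha'$ uniformly random. If $1\le t\le n$, they choose column $t$ of $w$ uniformly. A nonzero error survives the inner product with $w$ with probability at least $1-2/p$. The form $w\cdot F$ has rank at most two in $(x,y)$, so Alice needs to send only three residues. □

### 4.4 Permutation Groups

**Theorem 12.** *If $2^\ell\ge|G|^2$, then every $G$-homomorphic fingerprint with error $\delta$ has size at least $(1-\delta)W(G)$.*

The difficulty is that, at primes dividing $|G|$, different characters can share small modular constituents. Passing to a maximal order separates them.

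*Proof.* Let $\mathcal M\supset\mathbb Z[G]$ be a maximal order of $\mathbb Q[G]$. We use three standard facts from [17].

- We have $|G|\mathcal M\subset\mathbb Z[G]$.
- The order $\mathcal M$ is a product of maximal orders of the simple factors of $\mathbb Q[G]$. In particular, it contains each $\varepsilon_i$.
- Every finite simple quotient ring of $\varepsilon_i\mathcal M$ has the form $M_k(\mathbb F_{q^j})$, where $q$ is a prime power and $kj=\chi_i(1)$.

By the last fact, a nonzero finite $\varepsilon_i\mathcal M$-module has at least $2^{\chi_i(1)}$ elements.

Let $L$ have size $s$. Put $K=\ker L$ and $\Lambda=|G|\mathcal M\mathbb Z^n\subset\mathbb Z^n$. The $\mathcal M$-module
$$V=\Lambda/(\Lambda\cap\mathcal MK)$$
is a quotient of $\Lambda/(\Lambda\cap K)$, so $|V|\le2^s$.

For each $i$, let $x_i\in\Lambda$ be a nonzero column of the matrix of $|G|\varepsilon_i$. Since $\varepsilon_i$ is an orthogonal projection, the entries of $|G|x_i$ are at most $|G|^2$ in absolute value. With probability at least $1-\delta$, we therefore have $|G|x_i\notin K$.

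On that event $x_i\notin\mathcal MK$, because $|G|\mathcal MK\subset K$. Hence $\varepsilon_iV\ne0$. Taking expectations in the inequality $s\ge\sum_i\log|\varepsilon_iV|$ proves the theorem. □

The proof compares files only with zero. It thus also applies to a homomorphic sketch that decides, with success probability $2/3$, whether one file is a $G$-rearrangement of another. For such a sketch, $\Pr[L(x)=L(0)]\le2/3$ whenever $x\ne0$.

## 5. CONCLUSIONS AND OPEN QUESTIONS

For a fixed bilinear map and small fixed error, fingerprint rank determines the cost of checking up to an additive constant. Two questions remain about growing dimension.

First, can the $O(C^2)$ forms in Theorem 10 be reduced to $\tilde O(C)$ for classical protocols? Such a bound would imply the randomized lower bound for set disjointness, up to logarithmic factors, for the version with shared outputs. By Proposition 11, its proof would have to distinguish classical from quantum communication.

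Second, our proof of Lemma 2 gives no bounds on $E$ or $T_0$. An effective version would say how large $\ell$ must be, in terms of $B$, before fingerprint rank governs the cost.
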